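\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Tc{\mathcal{T}}
\def\Rc{\mathcal{R}}
\def\1{\mathbf{1}}

\title{A Sharp Spence--Mirrlees Theorem\\ for Skorokhod Embeddings of Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the line, the martingale Spence--Mirrlees condition singles out one optimal martingale transport, which for an atomless initial law comes from stopping Brownian motion at a barrier. We extend this theorem to Feller processes and to rewards depending on a vector of initial data and path integrals, with no regularity assumption on the target. For Brownian motion in $\R^d$, the optimal embedding is unique for all targets and all twisted rewards $c(B_0,B_\tau)$ if and only if the initial law charges no $C^1$ hypersurface.
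\end{abstract}

\section{Introduction}

Brenier's theorem \cite{Br} says that the optimal plan for the quadratic cost is unique and given by a map. It needs no regularity of the target. For the source it is enough that hypersurfaces be negligible \cite{Mc,GM}, and Gigli \cite{Gi} proved that a condition of this kind is also necessary.

For martingale transport on the line, the corresponding object is the left-monotone coupling of Beiglb\"ock and Juillet \cite{BJ}, see also \cite{HT}. Beiglb\"ock, Henry-Labord\`ere and Touzi \cite{BHT} proved that it is optimal for every reward with the martingale Spence--Mirrlees property, which in the smooth case follows from $c_{xyy}>0$. For an atomless initial law they realized it by a barrier-type Skorokhod embedding and deduced its uniqueness. Later work on the line treats Borel rewards and supermartingales \cite{NS}, other orderings of the initial mass \cite{BJ2}, and other barriers \cite{BH}.

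In higher dimensions the closest results are due to Ghoussoub, Kim and Palmer. In \cite{GKP1} they introduce the stochastic twist condition, a vector form of the Spence--Mirrlees condition, and prove that the optimal Brownian embedding is a unique hitting time. They differentiate a dual optimizer, whose construction uses a bounded domain and bounds on $\Delta_yc$. They also minimize the distance cost between marginals with continuous densities. The paper \cite{GKP2} allows other processes and path-dependent costs. It again relies on a dual optimizer, obtained for discrete or symmetric processes, and on an additional regularity hypothesis. Radially symmetric marginals are studied in \cite{GKL}.

Our main result, Theorem \ref{main}, dispenses with these restrictions. The process $Z$ is any conservative Feller process, and need not be symmetric, continuous or transient. The reward is $c(S_\tau,Z_\tau)$, where the vector $S$ collects functions of the starting point and integrals along the path. Apart from twist and integrability there is one hypothesis: at an independent exponential time, the conditional law of $S$ given $Z$ charges no $C^1$ hypersurface. The optimal embedding is then unique, and it is a hitting time except for a coin toss at time zero, which in general cannot be avoided. For Brownian motion and rewards $c(B_0,B_\tau)$ the hypothesis is also necessary (Theorem \ref{sharp}). Already on the line the result goes beyond \cite{BHT}, since it covers rewards $c(B_0,\tau,B_\tau)$ which involve realized variance.

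The proof uses no duality. Particles at the same position can trade their future stopping rules, as in the stop-go principle of \cite{BCH}. Conditionally on the position, an optimal embedding therefore solves an ordinary assignment problem between values of $S$ and stopping rules, and we carry out a Brenier--McCann argument in that problem.

When $S$ is a scalar function of the starting point, the optimizer does not depend on the reward. Theorem \ref{lm} identifies it as the left-monotone embedding, and contains the optimality and uniqueness theorems of \cite{BHT} as the case of linear Brownian motion.

\section{Optimal transport by stopping}

Let $Z$ be the canonical c\`adl\`ag realization of a conservative Feller process on a locally compact Polish space $E$, with laws $\P^y$. Fix probability measures $\mu,\nu$ on $E$. Under $\P$ the starting point $X:=Z_0$ has law $\mu$. Stopping times may depend on finitely many auxiliary variables, independent of $Z$ and known at time $0$, and we enlarge the space whenever a fresh one is needed. The filtration $(\Fc_t)$ satisfies the usual conditions. The \emph{law of $Y$ on an event $F$} is the measure $\P[F,\,Y\in\cdot\,]$.

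Fix a continuous function $f>0$, put $A_t:=\int_0^tf(Z_u)du$, and assume that
$$
\inf\big\{\E[A_\tau]:\ \tau<\infty,\ Z_\tau\sim\nu\big\}<\infty .
$$
We denote by $\Tc$ the set of stopping times attaining this infimum. Since $A$ is strictly increasing, they are minimal:
\begin{equation}\label{min}
\tau\in\Tc,\quad \sigma\le\tau,\quad Z_\sigma\sim\nu\quad\Longrightarrow\quad\sigma=\tau\ \text{ a.s.}
\end{equation}
A \emph{continuation from $y$} is a stopping time $\rho$ without auxiliary variables such that $0<\rho<\infty$ $\P^y$-a.s.\ and $\E^y[A_\rho]<\infty$.

\begin{Remark}\label{BM}
Let $Z=B$ be Brownian motion in $\R^d$. Suppose that $\nu$ has a finite moment of order $q\ge1$ and admits an embedding $\tau$ with $B_{\cdot\wedge\tau}$ uniformly integrable. Put $\psi(y):=(1+|y|^2)^{1/2}$. By de la Vall\'ee Poussin's criterion there is a smooth, convex, superlinear $G\ge0$ with $G'>0$ and $\phi:=G(\psi^q)\in L^1(\nu)$. Then also $\phi\in L^1(\mu)$. For Brownian motion we always take $f:=\frac12\Delta\phi$.

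If $T_n$ is the exit time from the ball of radius $n$, then $\E[\phi(B_{\tau\wedge T_n})]=\mu(\phi)+\E[A_{\tau\wedge T_n}]$. By Fatou's lemma, $\E[A_\tau]<\infty$ therefore makes the family $\{|B_\sigma|^q:\sigma\le\tau\}$ uniformly integrable. The same applies to continuations. Conversely, Jensen's inequality and Fatou's lemma give $\E[A_\tau]=\nu(\phi)-\mu(\phi)$ for each uniformly integrable embedding. Hence $\Tc$ is the usual class of uniformly integrable embeddings. For $d=1$ the resulting laws of $(X,B_\tau)$ are all the martingale couplings of $\mu$ and $\nu$. For $d\ge2$ they form a subclass.
\end{Remark}

Let $r,\ell:E\to\R^k$ be Borel, with $\ell$ locally bounded. The \emph{type} of a particle at time $t$ is
$$
S_t:=r(X)+I_t,\qquad I_t:=\int_0^t\ell(Z_u)du .
$$
The basic examples are $S_t=X$ and $S_t=(X,t)$. A \emph{reward} is a Borel function $c:\R^k\times E\to\R$, continuous in its first argument, such that
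\begin{equation}\label{bound}
c(S_t,Z_t)\le a(X)+b(Z_t)+\kappa A_t\quad\text{for all paths and all }t,
\end{equation}
with $a\in L^1(\mu)$, $b\in L^1(\nu)$ and $\kappa\ge0$. We study the problem
$$
\mathbf P:=\sup_{\tau\in\Tc}\E[c(S_\tau,Z_\tau)],
$$
and assume throughout that $\mathbf P>-\infty$. Uniqueness of an embedding always refers to the law of $(Z,\tau)$.

We use the compactness theorem of Baxter and Chacon \cite{BC,Me} in the following form. Let $\Gc$ be generated by $Z$ and some given auxiliary variables, and identify $[0,\infty]$-valued stopping times with the same conditional law given $\Gc$. They form a convex set. This set is compact and metrizable in the weakest topology that makes $\sigma\mapsto\E[\xi_\sigma]$ continuous for each bounded $\Gc$-measurable process $\xi$ with continuous paths on $[0,\infty]$. If moreover $\xi_\infty=0$, then
\begin{equation}\label{cont}
\sigma\longmapsto\E[\xi_\sigma\, g(Z_\sigma)]\quad\text{is continuous for all }g\in C_0(E).
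\end{equation}
Indeed, replacing $g(Z_t)$ by $\varepsilon^{-1}\int_0^\varepsilon g(Z_{t+u})du$ causes an error of at most $\|\xi\|_\infty\sup_{y,\,u\le\varepsilon}\E^y|g(Z_u)-g(y)|$. This tends to $0$, by strong continuity of the semigroup applied to $g$ and $g^2$.

\begin{Lemma}\label{compact}
For $L<\infty$, the set of finite stopping times with $Z_\tau\sim\nu$ and $\E[A_\tau]\le L$ is compact. On this set the law of $(V_\tau,Z_\tau)$ depends continuously on $\tau$, for each continuous $\Gc$-measurable process $V$ with values in a Euclidean space.
\end{Lemma}

\begin{proof}
Let $K\subset E$ be compact. The function $y\mapsto\E^y\int_0^1(f\wedge1)(Z_u)du$ is continuous and positive, so there is $\delta>0$ with $\P^y[A_1\ge\delta]\ge\delta$ on $K$. By the strong Markov property and the conditional Borel--Cantelli lemma, $A_\infty=\infty$ a.s.\ on the event that $Z$ visits $K$ at arbitrarily large times. Hence the last term in
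$$
\P[\tau>t]\le\nu(K^c)+L/n+\P[A_t\le n,\ Z\text{ visits }K\text{ after }t]
$$
vanishes as $t\to\infty$, and our stopping times are tight. A limit $\tau$ of a sequence $\tau_j$ in the set is therefore finite. By tightness, \eqref{cont} extends along the sequence to $\xi=g_1(V)$ with $g_1$ bounded and continuous. So $(V_{\tau_j},Z_{\tau_j})\to(V_\tau,Z_\tau)$ in law. Taking $V=A$ shows that $\tau$ belongs to the set.
\end{proof}

\begin{Theorem}\label{exist}
The set $\Tc$ is nonempty, and $\mathbf P$ is attained.
\end{Theorem}

\begin{proof}
The set $\Tc$ is a decreasing intersection of nonempty compact sets. Apply Lemma \ref{compact} to $V=(S,A,a(X))$. When the second marginal is fixed, weak convergence implies convergence of the integrals of bounded Borel functions that are continuous in the first variable \cite{JM}. The expectation of
$$
(-n)\vee\big(c(S_\tau,Z_\tau)-a(X)-b(Z_\tau)-\kappa A_\tau\big)\wedge0
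$$
is thus continuous on $\Tc$. The subtracted terms have constant expectation on $\Tc$. Letting $n\to\infty$, we find that the objective is upper semicontinuous.
\end{proof}

We next describe how particles trade stopping rules. Let $\sigma\le\tau$ be finite stopping times with $\E[A_\tau]<\infty$. To \emph{cut $\tau$ at $\sigma$} is to consider the \emph{history} $H:=(U,\sigma,Z_{\cdot\wedge\sigma})$ and the future $W:=Z_{\sigma+\cdot}$, where $U$ lists the auxiliary variables in use. Write $Q$ for the law of $H$, and $y_h,s_h$ for the position and the type at the end of a history $h$. Given $\Fc_\sigma$, the law of $W$ is $\P^{y_H}$. In particular, events in $\Fc_\sigma$ are a.s.\ determined by $H$.

Take a version of $\tau$ in the uncompleted right-continuous filtration, evaluate it on the concatenation of $h$ and $w$, subtract the length of $h$, and call the positive part $\rho_h(w)$. This is a jointly Borel family of stopping times, and $\tau=\sigma+\rho_H(W)$. By Blumenthal's law, for $Q$-a.e.\ $h$ either $\rho_h=0$ $\P^{y_h}$-a.s.\ or $\rho_h$ is a continuation from $y_h$. We say accordingly that $h$ \emph{stops} or \emph{goes on}. The reward that the rule of $h$ offers to a particle of type $s$ is
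$$
C_h(s):=\E^{y_h}\big[c(s+I_{\rho_h},Z_{\rho_h})\big].
$$

Let $\gamma$ be a coupling of $Q$ with itself, carried by $\{y_h=y_{h'}\}$. With a fresh variable, draw $H'$ so that $(H,H')\sim\gamma$, and define the stopping time $\tau^\gamma:=\sigma+\rho_{H'}(W)$. Since $(H',W)$ has the law of $(H,W)$,
\begin{equation}\label{swap}
Z_{\tau^\gamma}\sim Z_\tau,\qquad \E[A_{\tau^\gamma}]=\E[A_\tau].
\end{equation}
If $\tau\in\Tc$, then $\tau^\gamma\in\Tc$, and its expected reward is $\int C_{h'}(s_h)\,d\gamma$.

Let $Q^{(2)}$ be the coupling under which $h$ and $h'$ are independent given their common end point. Disintegration shows that if $Q_1,Q_2\ll Q$ have the same end point law, then their conditionally independent coupling is absolutely continuous with respect to $Q^{(2)}$. In particular, $Q^{(2)}$ charges the product of any two sets of histories whose end point laws are not mutually singular.

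\begin{Theorem}[Exchange Principle]\label{exch}
Cut an optimal $\tau$ at any $\sigma\le\tau$. Then
$$
C_h(s_{h'})+C_{h'}(s_h)\le C_h(s_h)+C_{h'}(s_{h'})\quad\text{for $Q^{(2)}$-a.e.\ }(h,h').
$$
\end{Theorem}

\begin{proof}
The terms on the right are integrable, and by \eqref{bound} those on the left have integrable positive parts. So all four are integrable on the symmetric set $\Delta$ where the inequality fails. Let $\gamma$ be the image of $Q^{(2)}$ under the map that fixes the points of $\Delta$ and sends any other $(h,h')$ to $(h,h)$. By symmetry both marginals of $\gamma$ equal $Q$, and the expected reward of $\tau^\gamma$ exceeds that of $\tau$ by
$$
\frac12\int_\Delta\big(C_h(s_{h'})+C_{h'}(s_h)-C_h(s_h)-C_{h'}(s_{h'})\big)\,dQ^{(2)} .
$$
Optimality forces $Q^{(2)}(\Delta)=0$.
\end{proof}

The next lemma produces barriers. It plays the part of the filtered Kellerer lemma of \cite{BCH}, and its proof follows Rainwater's minimax argument \cite{Ra}.

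\begin{Lemma}\label{sep}
Let $\tau$ be a finite stopping time, $F,F'\in\Fc_0$, and $V=Z$ or $V=(S,Z)$. Then one of the following holds.
\begin{enumerate}
\item[(a)] There is a Borel set $K$ such that, almost surely, $V_\tau\in K$ on $F'$, and $V_t\notin K$ for all $t<\tau$ on $F$.
\item[(b)] There is a stopping time $\sigma\le\tau$ such that the laws of $V_\sigma$ on $F\cap\{\sigma<\tau\}$ and on $F'\cap\{\sigma=\tau\}$ are not mutually singular.
\end{enumerate}
\end{Lemma}

\begin{proof}
Include in $\Gc$ the variables used by $\tau,F,F'$. Let $\eta$ be the law of $V_\tau$ on $F'$, and set $\lambda_\sigma(g):=\E[\1_F(e^{-\sigma}-e^{-\tau})^+g(V_\sigma)]$. Suppose that (b) fails. Applying this to the time which equals $\sigma\wedge\tau$ or $\tau$ according to a fresh coin, we see that $\lambda_\sigma\perp\eta$ for every stopping time $\sigma$. Thus
$$
\sup_\sigma\ \inf_g\ \big\{\lambda_\sigma(g)+\eta(1-g)\big\}=0,
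$$
where $g$ runs through the compactly supported continuous functions with values in $[0,1]$. The expression is affine in each variable. It is continuous in $\sigma$, by \eqref{cont} and uniform approximation of $g$ by sums of products. The minimax theorem gives functions $g_n$ with $\sup_\sigma\lambda_\sigma(g_n)+\eta(1-g_n)\le2^{-n}$. The set $K:=\{g_n\to1\}$ carries $\eta$ and is null for every $\lambda_\sigma$. By the optional section theorem, the set $\{(t,\omega):\omega\in F,\ t<\tau,\ V_t\in K\}$ is evanescent.
\end{proof}

\section{Twisted rewards and barriers}

The first definition is the stochastic twist condition of \cite{GKP1,GKP2}, together with the integrability needed to differentiate under the expectation.

\begin{Definition}\label{twist}
A reward $c$ is \emph{twisted} if there is a Borel set $N\subset\R^k\times E$, almost surely avoided by $(S_t,Z_t)_{t>0}$, such that the following holds for all $(s,y)\notin N$. The function $c(\cdot,y)$ is differentiable at $s$. For each continuation $\rho$ from $y$, the random function $\Phi:=c(\cdot+I_\rho,Z_\rho)$ is $\P^y$-a.s.\ differentiable at $s$, and
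$$
\E^y\Big[\sup_{0<|u|\le1}\frac{|\Phi(s+u)-\Phi(s)|}{|u|}\Big]<\infty,
\qquad
\E^y[\nabla\Phi(s)]\ne\nabla_sc(s,y).
$$
\end{Definition}

By a \emph{$C^1$ hypersurface} we mean a set $\{g=0,\ \nabla g\neq0\}$ with $g\in C^1(\R^k)$. For $k=1$, a measure charges no such set exactly when it has no atoms. From now on $\zeta$ denotes a fresh exponential variable of mean one.

\begin{Definition}\label{diffuse}
The type is \emph{diffuse} if, for almost every $y$ under the law of $Z_\zeta$, the conditional law of $S_\zeta$ given $Z_\zeta=y$ charges no $C^1$ hypersurface.
\end{Definition}

\begin{Remark}\label{ex}
(a) The type is diffuse if the law of $(S_\zeta,Z_\zeta)$ is absolutely continuous with respect to a product measure whose first factor charges no $C^1$ hypersurface. Let $E=\R^d$, and let $\mu$ charge no $C^1$ hypersurface. Then $S_t=X$ is diffuse whenever the resolvent of $Z$ has densities with respect to some $\sigma$-finite measure. If there are transition densities, then $S_t=(X,t)$ is diffuse too. Indeed, by Fubini's theorem $\mu\otimes dt$ charges neither $\{g=0,\nabla_xg\ne0\}$ nor $\{g=0,\partial_tg\ne0\}$.

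(b) In the setting of Remark \ref{BM}, let $c$ be of class $C^3$ with $|\nabla_sc|\le C(1+|y|^q)$. Suppose that for some $e\in\R^k$
$$
e\cdot\nabla_s\big(\ell\cdot\nabla_sc+\tfrac12\Delta_yc\big)>0 .
$$
It\^o's formula for $e\cdot\nabla_sc$ shows that $c$ is twisted. If $\ell=0$, then $e$ may depend on $s$. On the line this covers $c_{xyy}>0$ for $S_t=X$, and $c_{xt}+\frac12c_{xyy}>0$ for $S_t=(X,t)$.

(c) Let $Z$ be a nonconstant, centered, square integrable L\'evy process, with $f=1$ and $\ell=0$. Suppose that $|\nabla_sc|\le C(1+|y|^2)$, and that for each $s$ there is $e$ for which $e\cdot\nabla_sc(s,\cdot)$ is strictly convex. Then $c$ is twisted, by Wald's identities and Jensen's inequality.

(d) For Brownian motion with $d\ge2$ and $S_t=X$, the rewards $\pm|x-y|$ are twisted, with $N$ the diagonal (see \cite{GKP1}, where the observation is credited to Lim). The gradients are unit vectors, so equality in Definition \ref{twist} would confine $B_\rho$, and hence $B_{\cdot\wedge\rho}$, to a line.
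\end{Remark}

The following theorem is the main step.

\begin{Theorem}\label{agree}
Let $c$ be twisted and the type diffuse. Then any two optimal stopping times $\tau_1,\tau_2$ coincide a.s.\ on $\{\tau_1\wedge\tau_2>0\}$.
\end{Theorem}

\begin{proof}
Suppose that $\P[0<\tau_1<\tau_2]>0$. On $\{\sigma>0\}$ write $\Gamma_\sigma:=\nabla_sc(S_\sigma,Z_\sigma)$.

\emph{Step 1: two rules with different gradients.} Cut $\tau_2$ at $\tau_1\wedge\tau_2$. The twist condition shows that on $\{0<\tau_1<\tau_2\}$ we have $\E[|\Gamma_{\tau_2}|\,|\Fc_{\tau_1}]<\infty$ and
$$
D:=\E[\Gamma_{\tau_2}|\Fc_{\tau_1}]-\Gamma_{\tau_1}\neq0 .
$$
So there are a vector $e$ and an $\Fc_{\tau_1}$-measurable event $G\subset\{0<\tau_1<\tau_2,\ e\cdot D>0\}$ of positive probability on which $\Gamma_{\tau_1}$ and $\Gamma_{\tau_2}$ are integrable. Put $(\tau_3,\tau_4):=(\tau_2,\tau_1)$ on $G$, and $(\tau_3,\tau_4):=(\tau_1,\tau_2)$ off $G$. These are stopping times because $G\in\Fc_{\tau_1\wedge\tau_2}$. Let $J$ be fresh and uniform on $\{1,2,3,4\}$. Jointly with $Z$, the time $\tau:=\tau_J$ has the law of the even mixture of $\tau_1$ and $\tau_2$. Hence it is optimal.

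Cut $\tau$ at $\zeta\wedge\tau$. Let $H^0$ consist of $Z_{\cdot\wedge\zeta}$, of $\zeta$, and of the variables used by $\tau_1,\tau_2$. Since $\tau_3\ge\tau_1$, for $i\in\{1,3\}$ the history on $\{\zeta<\tau_1,\ J=i\}$ is $(i,H^0)$, and it goes on. Write $C^i_h:=C_{(i,h)}$. By Definition \ref{twist} and dominated convergence, for almost every such $h$ the function $C^i_h$ is finite and continuous on the unit ball about $s_h$, and differentiable at $s_h$. Its gradient there is $v^i_h:=\E[\Gamma_{\tau_i}|H^0=h]$. Moreover
\begin{align*}
\E\big[e\cdot(v^3_{H^0}-v^1_{H^0});\ \zeta<\tau_1\big]
&=\E\big[e\cdot(\Gamma_{\tau_2}-\Gamma_{\tau_1});\ G,\ \zeta<\tau_1\big]\\
&=\E\big[(1-\exp(-\tau_1))\,e\cdot D;\ G\big]>0 .
\end{align*}
We may thus define $\Lambda$ as the law of $H^0$ conditioned on $\{\zeta<\tau_1,\ v^1_{H^0}\ne v^3_{H^0}\}$. Let $(\Lambda_y)$ be its disintegration by the end point.

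\emph{Step 2: the assignment problem at one point.} The measures $\delta_1\otimes\Lambda$ and $\delta_3\otimes\Lambda$ are absolutely continuous with respect to $Q$, and have the same end point law. By Theorem \ref{exch}, for almost every $y$,
\begin{equation}\label{assign}
C^1_h(s_{h'})-C^1_h(s_h)\le C^3_{h'}(s_{h'})-C^3_{h'}(s_h)\qquad\Lambda_y\otimes\Lambda_y\text{-a.e.}
\end{equation}
Also, for almost every $y$, the law of $s_h$ under $\Lambda_y$ is absolutely continuous with respect to the conditional law in Definition \ref{diffuse}, and so charges no $C^1$ hypersurface. Fix $y$ with both properties.

By Egorov's theorem there are a set $M$ with $\Lambda_y(M)>0$ and a continuous function $\varepsilon$ with $\varepsilon(0)=0$ such that
$$
|C^i_h(s_h+u)-C^i_h(s_h)-v^i_h\cdot u|\le\varepsilon(|u|)|u|
\qquad(h\in M,\ |u|\le1,\ i=1,3).
$$
Shrinking $M$, we may assume that on $M$ the points $s_h$ lie in a set of diameter one, the $v^i_h$ are bounded, and $|v^1_h-v^3_h|$ is bounded away from zero. Let $K\subset\R^{3k}$ be the support of the image of $\Lambda_y|_M$ under $h\mapsto(s_h,v^1_h,v^3_h)$. It is compact. By \eqref{assign}, the inequality
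\begin{equation}\label{closed}
(v^1-w^3)\cdot(s'-s)\le2\varepsilon(|s'-s|)\,|s'-s|
\end{equation}
holds for almost every pair $(s,v^1,v^3)$, $(s',w^1,w^3)$. Being a closed condition, it holds on all of $K\times K$.

\emph{Step 3: a hypersurface of positive mass.} Choose a Borel selection $s\mapsto(s,v^1(s),v^3(s))\in K$ on the projection of $K$. By Lusin's theorem it is continuous on a compact set $K_1$ with $\Lambda_y[s_h\in K_1]>0$. The field $n:=v^1-v^3$ is continuous and nonzero on $K_1$. By \eqref{closed} and uniform continuity of $v^3$, we have $n(s)\cdot(s'-s)\le o(|s'-s|)$ uniformly on $K_1$. Interchanging $s$ and $s'$, and using uniform continuity of $n$, we obtain
$$
|n(s)\cdot(s'-s)|=o(|s'-s|)\quad\text{uniformly for }s,s'\in K_1 .
$$
This is the hypothesis of Whitney's extension theorem \cite{Wh} for the values $0$ and the gradients $n$. Hence there is $g\in C^1(\R^k)$ with $g=0$ and $\nabla g=n$ on $K_1$. So $K_1$ lies in a $C^1$ hypersurface, which contradicts the choice of $y$.
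\end{proof}

\begin{Proposition}\label{barrier}
Let $c$ be twisted, the type diffuse, and $\tau$ optimal. There is a Borel set $\Rc\subset\R^k\times E$ such that $\tau=\inf\{t\ge0:(S_t,Z_t)\in\Rc\}$ a.s.\ on $\{\tau>0\}$.
\end{Proposition}

\begin{proof}
Apply Lemma \ref{sep} with $V=(S,Z)$, with $F$ the sure event, and with $F'=\{\tau>0\}$. Alternative (a) gives the claim. Under (b), cut $\tau$ at $\sigma$, and let $\gamma$ make $h,h'$ independent given the common value $(s_h,y_h)=(s_{h'},y_{h'})$. Then $\int C_{h'}(s_h)d\gamma=\mathbf P$, so $\tau^\gamma$ is optimal. With positive probability $\sigma=\tau>0$ and $H'$ goes on. On this event $0<\tau<\tau^\gamma$, contrary to Theorem \ref{agree}.
\end{proof}

\section{Uniqueness of the optimal embedding}

It remains to determine the mass that stops at time zero. Fix one uniform variable $U$. The \emph{standard form} of a stopping time $\tau$ is the stopping time $\inf\{t:\P[\tau\le t|Z]\ge U\}$. It has the same joint law with $Z$ as $\tau$. By Blumenthal's law $\P[\tau=0|Z]=p(X)$ for a Borel function $p$, and the standard form vanishes exactly on $\{U\le p(X)\}$. We adapt the argument of Loynes \cite{Lo}, on which the uniqueness proof of \cite{BHT} also rests.

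\begin{Lemma}\label{loynes}
If $\tau_1,\tau_2\in\Tc$ are in standard form and coincide on $\{\tau_1\wedge\tau_2>0\}$, then $\tau_1=\tau_2$ a.s.
\end{Lemma}

\begin{proof}
Let $K:=\{p_1>p_2\}$ and $\sigma:=\tau_1\wedge\tau_2$. On $\{\tau_1<\tau_2\}$ we have $\sigma=0$ and $p_2(X)<U\le p_1(X)$, so that $Z_\sigma\in K$. Likewise $Z_\sigma\notin K$ on $\{\tau_2<\tau_1\}$. Thus $Z_\sigma=Z_{\tau_1}$ when $Z_\sigma\in K$, and $Z_\sigma=Z_{\tau_2}$ otherwise. The law of $Z_\sigma$ is therefore at most $\nu$, hence equal to $\nu$. By \eqref{min}, $\tau_1=\sigma=\tau_2$.
\end{proof}

Theorems \ref{exist} and \ref{agree}, Proposition \ref{barrier} and Lemma \ref{loynes} together prove our main result.

\begin{Theorem}\label{main}
Let $c$ be twisted and the type diffuse. Then $\mathbf P$ has exactly one optimizer. There are a Borel function $p:E\to[0,1]$ and a Borel set $\Rc\subset\R^k\times E$ such that it is given by
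$$
\tau=\begin{cases}0&\text{if }U\le p(X),\\ \inf\{t\ge0:(S_t,Z_t)\in\Rc\}&\text{otherwise.}\end{cases}
$$
\end{Theorem}

\begin{Remark}
Since $p\mu\le\mu\wedge\nu$, we have $p=0$ when $\mu\perp\nu$. In general the coin toss is needed. Take Brownian motion in $\R^3$, let $\mu$ be uniform on a segment of the first axis, and let $\nu=\frac12(\mu+\mu*\mathcal N(0,\mathrm{Id}))$. The first coordinate of $X$ is a diffuse scalar type. But the segment is polar, so every embedding has $p=\frac12$.
\end{Remark}

For Brownian motion, the condition on the initial law is exact.

\begin{Theorem}\label{sharp}
Let $Z=B$ be Brownian motion in $\R^d$, let $S_t=X$, and let $\mu$ have a finite first moment. The following are equivalent.
\begin{enumerate}
\item[(i)] The measure $\mu$ charges no $C^1$ hypersurface.
\item[(ii)] For every $\nu$ as in Remark \ref{BM} and every twisted reward with $\mathbf P>-\infty$, the optimal embedding is unique.
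\end{enumerate}
\end{Theorem}

\begin{proof}
Theorem \ref{main} and Remark \ref{ex}(a) show that (i) implies (ii). Suppose that (i) fails. By the implicit function theorem and a cutoff, after relabeling coordinates, $\mu$ charges the zero set of $g(x):=\arctan(x_d-\varphi(x_1,\dots,x_{d-1}))$ for some $\varphi\in C^1(\R^{d-1})$. The gradient of $g$ vanishes nowhere, and the function $\psi$ of Remark \ref{BM} is strictly convex. Hence $c(x,y):=g(x)\psi(y)$ is twisted.

Choose an open ball $O$ with $\mu(O\cap\{g=0\})>0$, and let $T:=\inf\{t\ge0:B_t\notin O\}$. Let $\tau$ equal $0$, $\zeta\wedge T$ or $T$, according as $g(X)$ is negative, zero or positive. Let $\nu$ be the law of $B_\tau$, so that $\tau\in\Tc$.

Take a convex Lipschitz function $\chi\in C^2$ with $\chi=0$ on $\bar O$ and $\Delta\chi>0$ elsewhere. Every $\tau'\in\Tc$ satisfies $\frac12\E\int_0^{\tau'}\Delta\chi(B_t)dt=\nu(\chi)-\mu(\chi)=0$. Since $B$ leaves $\bar O$ immediately after $T$, it follows that $\tau'\le T$. Therefore
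\begin{align*}
\E[c(X,B_{\tau'})-c(X,X)]&=\tfrac12\E\Big[g(X)\int_0^{\tau'}\Delta\psi(B_t)dt\Big]\\
&\le\tfrac12\E\Big[g(X)^+\int_0^{T}\Delta\psi(B_t)dt\Big],
\end{align*}
with equality whenever $\tau'=\tau$ off $F:=\{X\in O,\ g(X)=0\}$. All such $\tau'$ are optimal, and so is $\tau$.

Now apply Theorem \ref{main} to the conditional laws of $X$ and $B_\tau$ given $F$, with the diffuse type $S_t=t$ and the twisted reward $\exp(-t)$. It provides an embedding between these laws which, where positive, is a function of the path. Using it on $F$, and $\tau$ elsewhere, gives a second optimizer. It differs from $\tau$ in law, because on $F$ the positive time $\zeta\wedge T$ is not a function of the path.
\end{proof}

In the regular Brownian case the coin toss disappears, even when the marginals overlap.

\begin{Proposition}
Let $Z=B$, let $S_t=X$, and let $\mu$ be absolutely continuous. Let $c$ be twisted with $N=\emptyset$. Assume that $\nabla_xc$ is jointly continuous and that $\sup_{|x|\le n}|\nabla_xc(x,\cdot)|\in L^1(\nu)$ for all $n$. Then $p\in\{0,1\}$ $\mu$-a.e., so the optimizer is not randomized.
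\end{Proposition}

\begin{proof}
Otherwise choose a bounded set $M\subset\{0<p<1,\ d\mu/dx>0\}$ with $\mu(M)>0$. Let $F:=\{X\in M,\ \tau>0\}$ and $F_t:=F\cap\{t<\tau,\ B_t\in M\}$. Then $\P[F]>0$, and $\P[F\setminus F_t]\to0$ as $t\downarrow0$ by Lebesgue's density theorem.

Cut $\tau$ at $0$ or at $t\wedge\tau$, according to a fresh coin. On $M$, the law of $B_t$ is absolutely continuous with respect to $p\mu$. So Theorem \ref{exch} compares almost every history in $F_t$ with a particle that starts at $B_t$ and stops at once. It gives $(B_t-X)\cdot v_t\le0$ a.s., where $X^u:=X+u(B_t-X)$ and
$$
v_t:=\E\Big[\1_{F_t}\int_0^1\big(\nabla_xc(X^u,B_\tau)-\nabla_xc(X^u,B_t)\big)du\ \Big|\ \Fc_t\Big].
$$
By dominated convergence and backward martingale convergence, $v_t$ tends in $L^1$ to $v:=\E[\1_F(\nabla_xc(X,B_\tau)-\nabla_xc(X,X))|\Fc_0]$. The twist condition gives $v\ne0$ on $F$. But $(B_t-X)/\sqrt t$ is standard normal and independent of $\Fc_0$. Hence $\P[(B_t-X)\cdot v_t>0]\to\P[F]/2$, a contradiction.
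\end{proof}

\section{The left-monotone embedding}

We return to a general Feller process and take $k=1$, $\ell=0$. The type is then a rank $R:=r(X)$. In this case differentiability is not needed, and one embedding is optimal for all Spence--Mirrlees rewards.

\begin{Definition}
An embedding $\tau\in\Tc$ is \emph{left-monotone} if there is an event of probability one such that, for all $\omega,\omega'$ in it with $R(\omega)<R(\omega')$, the path $\omega$ does not visit $Z_\tau(\omega')$ before time $\tau(\omega)$.
\end{Definition}

Equivalently, there is a Borel function $\beta:E\to[-\infty,\infty]$ such that almost surely
\begin{equation}\label{beta}
R\le\beta(Z_\tau)\qquad\text{and}\qquad\beta(Z_t)\le R\ \text{ for all }t<\tau .
\end{equation}
This condition is clearly sufficient. For the converse, take the event to be Borel. Its image under $(R,Z_\tau)$ is analytic, so it contains a $\sigma$-compact set $\Sigma$ of full measure. Then $\beta(y):=\sup\{s:(s,y)\in\Sigma\}$ is Borel and satisfies \eqref{beta}.

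\begin{Definition}\label{SM}
A reward satisfies the \emph{Spence--Mirrlees condition} if, for $s<s'$ and $g:=c(s',\cdot)-c(s,\cdot)$, we have $\E^y[g(Z_\rho)]>g(y)$ for all $y$ and all continuations $\rho$ from $y$ with $\E^y[g^+(Z_\rho)]<\infty$.
\end{Definition}

The laws of $Z_\tau$ on $\{R\le s\}$ that appear in the next proof are shadows, an idea going back to Rost \cite{Ro} and to \cite{BJ}. For a rank independent of the process, barrier embeddings of the kind obtained below are Fitzsimmons' randomized hitting times \cite{Fi}.

\begin{Theorem}\label{lm}
\begin{enumerate}
\item[(i)] Left-monotone embeddings exist, and they all give the same law to $(R,Z_\tau)$.
\item[(ii)] Under the Spence--Mirrlees condition, the optimizers of $\mathbf P$ are exactly the left-monotone embeddings.
\item[(iii)] If the rank is diffuse, the left-monotone embedding is unique, and $\tau=\inf\{t>0:\beta(Z_t)\ge R\}$ on $\{\tau>0\}$.
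\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1: optimizers are left-monotone.} Let $\tau$ be optimal for a Spence--Mirrlees reward. For rational $s$, apply Lemma \ref{sep} with $V=Z$, $F=\{R\le s\}$ and $F'=F^c$. Under (b), $Q^{(2)}$ charges the pairs in which $h$ goes on, $h'$ stops, and $s_h<s_{h'}$. For almost all of them, Theorem \ref{exch} reads $\E^{y_h}[g(Z_{\rho_h})]\le g(y_h)$ with $g=c(s_{h'},\cdot)-c(s_h,\cdot)$, which is excluded. So (a) holds for all rational $s$, and $\tau$ is left-monotone.

The same argument applies to maximizers of $\E[\arctan(R)A_\tau]$, which is a problem of the form $\mathbf P$ for the type $(R,A_t)$. For ranks $s<s'$ the exchange now gains $(\arctan s'-\arctan s)\,\E^{y_h}[A_{\rho_h}]>0$. By Theorem \ref{exist}, left-monotone embeddings exist.

\emph{Step 2: the law of $(R,Z_\tau)$ is unique.} Let $\tau,\tau'$ be left-monotone, and let $\beta$ belong to $\tau$. Fix $s$ such that $F:=\{R\le s\}$ has positive probability. Let $\lambda,\lambda'$ be the laws of $Z_\tau,Z_{\tau'}$ on $F$. By \eqref{beta}, $\lambda=\nu$ on $\{\beta\le s\}$.

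We now work on $F$, that is, with the conditioned initial law. Consider the finite stopping times $\theta$ such that $Z_\theta$ has law $\lambda'$ on $F$ and $\E[A_\theta;F]\le\E[A_{\tau'};F]$. By Lemma \ref{compact}, one of them minimizes $\E[\exp(-(\tau\wedge\theta));F]$. Cut this $\theta$ at $\sigma:=\tau\wedge\theta$, and take $\gamma=Q^{(2)}$. By \eqref{swap}, $\theta^\gamma$ is a competitor, and $\tau\wedge\theta^\gamma\ge\sigma$. If the laws of $Z_\sigma$ on $\{\theta<\tau\}$ and on $\{\tau<\theta\}$ were not mutually singular, this inequality would be strict with positive probability, contrary to the choice of $\theta$.

Hence there is a Borel set $K$ with $Z_\sigma\in K$ on $\{\theta<\tau\}$ and $Z_\sigma\notin K$ on $\{\tau<\theta\}$. By \eqref{beta} we may take $K\subset\{\beta\le s\}$. On $K$ the law of $Z_\sigma$ is at most $\lambda'\le\nu=\lambda$, and off $K$ it is at most $\lambda$. Having the same mass, it equals $\lambda$. Now \eqref{min}, applied to $\sigma\1_F+\tau\1_{F^c}$, gives $\tau\le\theta$ on $F$. Therefore
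$$
\E[A_\tau;F]\le\E[A_\theta;F]\le\E[A_{\tau'};F].
$$
By symmetry the outer terms are equal. So $\theta=\tau$ on $F$, and $\lambda=\lambda'$. As $s$ was arbitrary, (i) follows. Then (ii) follows from (i), Step 1 and Theorem \ref{exist}.

\emph{Step 3: diffuse ranks.} Let $\tau$ satisfy \eqref{beta}. Put $T_s:=\inf\{t>0:\beta(Z_t)>s\}$ and $T_{s-}:=\sup_{u<s}T_u$. For each $y$ the function $s\mapsto\E^y[\exp(-T_s)]$ is monotone, so $T_{s-}=T_s$ $\P^y$-a.s.\ for all but countably many $s$. Given $Z_\zeta$, the rank has no atoms. The Markov property thus gives $T_{R-}(W)=T_R(W)$ a.s.\ for $W:=Z_{\zeta+\cdot}$. If $\beta(Z_t)\ge R$ for some $t\in(\zeta,\tau)$, then
$$
\zeta+T_{R-}(W)\le t<\tau\le\zeta+T_R(W),
$$
so this event is negligible. Since $\zeta$ is independent and can be arbitrarily small, almost surely $\beta(Z_t)<R$ for all $t\in(0,\tau)$. This proves the formula in (iii).

Finally, let $\tau_1,\tau_2$ be left-monotone and in standard form. By Step 2, $\E[A_\tau;R\le s]$ is the same for all left-monotone $\tau$, so all of them maximize $\E[\arctan(R)A_\tau]$. By Step 1, the even mixture of $\tau_1$ and $\tau_2$ is then left-monotone, and one function $\beta$ serves for both. The formula just proved shows that $\tau_1=\tau_2$ on $\{\tau_1\wedge\tau_2>0\}$, and Lemma \ref{loynes} concludes.
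\end{proof}

\begin{Remark}
For linear Brownian motion and $r(x)=x$ we recover \cite[Theorems 3.3 and 4.4]{BHT}. Under the Spence--Mirrlees condition of that paper, $c(x',\cdot)-c(x,\cdot)$ is strictly convex for $x<x'$, and Definition \ref{SM} follows from Jensen's inequality. The two notions of left-monotonicity also agree. If $(X,B_\tau)$ is carried by $\Sigma$, then before $\tau$ the path stays in the interior of the convex hull of the section $\Sigma_X$. Conversely, if two paths from $x$ stop at $y_0<y_1$, each point of $(y_0,y_1)$ is visited by one of them before it stops. Lastly, the path returns to $X$ at arbitrarily small times. For atomless $\mu$, Step 3 therefore gives $\tau=\inf\{t\ge0:\beta(B_t)\ge X\}$, with no coin toss.
\end{Remark}

\end{document}
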